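\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\op}[1]{\mathord{[}_{#1}\,}
\newcommand{\cl}[1]{\,\mathord{]}_{#1}}

\begin{document}

\title{Model Checking Image-Binary Automata of Unbounded Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\sloppy
\maketitle

\begin{abstract}
Kiefer and Widdershoven showed that Markov chains can be model checked in NC against image-binary B\"uchi automata, provided that all edges on loops have weight~$1$ and the number of final paths per word is bounded.
We remove both restrictions.
More generally, we show that the expected weight of a random word in a $\Q$-weighted B\"uchi automaton is rational and computable in $\NC^2$.
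We assume only that the sum over the final paths almost surely converges absolutely and that its value is integrable.
Under the same promise, comparing the expectation with a threshold is PL-complete, as it is for deterministic automata.
We also prove that, over alphabets of linear size, removing the restrictions makes image-binary automata exponentially more succinct, even if languages are compared only up to sets of uniform measure zero.
\end{abstract}

\section{Introduction}\label{sec-intro}

A weighted B\"uchi automaton maps an infinite word to the sum of the weights of its final paths.
If this sum is always $0$ or~$1$, the automaton specifies a language, and one can ask for the probability that a Markov chain produces a word in it.
For unambiguous B\"uchi automata, where the sum has at most one term, Baier et al.~\cite{BKKMW} showed that this probability can be computed in NC.
The main theorem of Kiefer and Widdershoven~\cite[Section~4]{KW} extends the NC bound to \emph{image-binary B\"uchi automata (IBAs)}, in which weights may be negative and paths may cancel.
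More recently, polynomial-time procedures have been given for a different kind of specification, namely certain families of finite automata~\cite{BKS}.

On finite words, the image-binary automata of~\cite{KW} are defined by their values alone.
IBAs must satisfy two further conditions: every edge on a loop has weight~$1$, and there is a uniform bound on the number of final paths over a word.
Thus each useful strongly connected component (SCC) of an IBA is an unweighted automaton without diamonds, and cancellation happens only between components.
The procedure of~\cite{KW} depends on this, since it applies Perron--Frobenius theory to one SCC at a time.

In this paper we show that neither condition is needed.
In fact the values need not be binary either.
Our main result (Theorem~\ref{thm-main}) applies to every $\Q$-weighted B\"uchi automaton whose value on the given Markov chain is almost surely defined and integrable.
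It states that the expected value is rational and can be computed in $\NC^2$.
Comparing it with a threshold is complete for probabilistic logarithmic space (PL), and so is exactly as hard as for deterministic automata.
Like the assumption in~\cite{KW} that the input is an IBA, our hypothesis is a promise.
It holds automatically if every word has value $0$ or~$1$.

The theorem cannot be obtained by translating the automaton into an IBA.
In Section~\ref{sub-succinct} we give $\{0,1\}$-valued automata with $3k+2$ states and $4k+1$ letters for which every equivalent IBA has at least $2^{k-2}$ states.
This remains true if the IBA may err on a set of uniform measure zero.
Hankel rank, the source of the IBA lower bound in~\cite{KW}, is small for these languages, so we use a different argument.

The difficulty in the model checking problem is that the expectation cannot be exchanged with the sum over paths.
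The positive and the negative paths may both have infinite expected weight, and the linear system of~\cite{BKKMW,KW} can then give a wrong answer (Example~\ref{ex-doubling}).
We therefore first study limits of weighted automata along the prefixes of a random word (Section~\ref{sec-limits}).
This semantics goes back to Culik and Karhum\"aki~\cite{CK}; see~\cite{KKS} for its continuity theory, and~\cite{BCMP} for expected limits of scalar products along Markov chains.
We show that whenever such a limit exists in probability and is integrable, its expectation is determined by one linear system of polynomial size.
The underlying observation is that finite-dimensional spaces are closed, so the limiting behaviour of long matrix products is realised exactly by linear combinations of short ones.

In Section~\ref{sec-mc} we reduce B\"uchi acceptance to such limits.
For this we need a normalising constant for each relevant diamond-free component.
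Such constants have been computed by means of cuts~\cite{BKKMW} and pseudo-cuts~\cite{KW19}, and Kiefer and Ryzhikov~\cite{KR} compute the corresponding maximum row weight of a zero-one matrix monoid in $\NC^2$.
We obtain them as second moments, by another application of our result on limits.

\section{Weighted B\"uchi Automata}\label{sec-wba}

\subsection{Definitions}

A \emph{weighted B\"uchi automaton (WBA)} is a tuple $\A=(Q,\Sigma,M,\alpha,F)$ with finite sets $Q$ of states and $\Sigma$ of letters, matrices $M(a)\in\Q^{Q\times Q}$ for $a\in\Sigma$, a row vector $\alpha\in\Q^Q$, and final states $F\subseteq Q$.
For a finite word $u$, we write $M(u)$ for the product of the matrices of its letters.
For $w=w_0w_1\cdots\in\Sigma^\omega$ put $w_{<n}=w_0\cdots w_{n-1}$ and $w_{\ge n}=w_nw_{n+1}\cdots$.

A sequence $q_0q_1\cdots$ is a \emph{path} over $w$ if $\alpha_{q_0}$ and all edge weights $M(w_i)_{q_i,q_{i+1}}$ are nonzero.
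It is \emph{final} if it visits $F$ infinitely often.
If all but finitely many of its edge weights are~$1$, its \emph{weight} is $\alpha_{q_0}\prod_i M(w_i)_{q_i,q_{i+1}}$; otherwise its weight is~$0$.
This agrees with the limit of the partial products whenever that limit exists, because a nonzero limit forces the factors, which come from a finite set, to be eventually~$1$.
The \emph{value} $L_\A(w)$ is the sum of the weights of the final paths over~$w$.
It is \emph{defined} if this sum converges absolutely.

We call $\A$ an \emph{unrestricted IBA} if $L_\A(w)$ is defined and lies in $\{0,1\}$ for every~$w$.
An \emph{IBA} in the sense of~\cite{KW} is an unrestricted IBA such that
\begin{enumerate}
\item every edge on a loop has weight~$1$ (\emph{ultimate stability}), and
\item for some number $N$, no word has more than $N$ final paths.
\end{enumerate}
Deterministic and unambiguous B\"uchi automata are IBAs.

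\begin{example}\label{ex-doubling}
Let $Q=\{1,2,3\}$, $F=\{3\}$, $\alpha=(1\ 0\ 0)$ and
\[
M(a)=\begin{pmatrix}2&-1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
M(b)=\begin{pmatrix}0&0&1\\0&0&1\\0&0&1\end{pmatrix}.
\]
A word starting with $a^nb$ has value $2^n-\sum_{i<n}2^i=1$, and $a^\omega$ has no final path.
So this is an unrestricted IBA, and it accepts a uniformly random word with probability~$1$.
However, the positive paths have expected total weight $\sum_n2^{-n-1}2^n=\infty$.
In the product with the uniform Markov chain, $\{\langle1,a\rangle\}$ is an SCC of spectral radius~$1$ without a final state.
The linear system of~\cite{KW} assigns $0$ to such an SCC, whereas the correct value is~$1$.
\end{example}

\subsection{Succinctness}\label{sub-succinct}

In this subsection two automata are \emph{almost equivalent} if their values agree on almost all words under the uniform measure on $\Sigma^\omega$.

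\begin{theorem}\label{thm-succinct}
For every $k\ge2$ there is an unrestricted IBA with $3k+2$ states and $4k+1$ letters such that every almost equivalent IBA has at least $2^{k-2}$ states.
Conversely, every unrestricted IBA with $n$ states is almost equivalent to a deterministic B\"uchi automaton with at most $2^n$ states.
\end{theorem}

The languages describe Boolean formulas in which a mismatched pair of brackets acts as a negation.
Let $\Sigma_j$ consist of the letters $\op{l,i}$ and $\cl{l,i}$ for $1\le l\le j$ and $i\in\{0,1\}$.
For $j\ge1$, a \emph{$j$-block} is a word $\op{j,i}u\cl{j,i'}$ with $u\in\Sigma_{j-1}^*$, and a \emph{$j$-sequence} is a possibly empty concatenation of $j$-blocks.
The only $0$-sequence is~$\varepsilon$.
Define $\chi_j:\Sigma_j^*\to\{0,1\}$ by $\chi_0(\varepsilon)=1$ and
\begin{equation}\label{eq-chi}
\chi_j\bigl(\op{j,i}u\cl{j,i'}\bigr)=
\begin{cases}\chi_{j-1}(u)&\text{if }i=i',\\ 1-\chi_{j-1}(u)&\text{if }i\ne i'.\end{cases}
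\end{equation}
Extend $\chi_j$ multiplicatively to $j$-sequences, and by $0$ to all other words.
A $j$-sequence is \emph{good} if $\chi_j$ maps it to~$1$, and \emph{bad} otherwise.

\begin{lemma}\label{lem-small}
There is an unrestricted IBA $\A_k$ with $3k+2$ states over $\Sigma_k\cup\{\$\}$ that accepts exactly the words $u\$w$ in which $u$ is a good $k$-sequence.
\end{lemma}
\begin{proof}
Take states $p_0,\ldots,p_k$ and $r_{j,i}$ for $1\le j\le k$ and $i\in\{0,1\}$.
The letter $\op{j,i}$ leads from $p_j$ to $p_{j-1}$ with weight $(-1)^i$, and from $p_j$ to $r_{j,i}$ with weight~$1$.
The letter $\cl{j,i}$ leads from $p_{j-1}$ to $p_j$ with weight $(-1)^i$, and from $r_{j,1-i}$ to $p_j$ with weight~$1$.
The state $r_{j,i}$ has a loop of weight~$1$ for each letter of $\Sigma_{j-1}$.

We show by induction that $M(u)_{p_j,p_j}=\chi_j(u)$ for $u\in\Sigma_j^*$.
A path from $p_j$ to $p_j$ over $\Sigma_j$ reads a $j$-sequence and is in $p_j$ after each block.
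The block $\op{j,i}u\cl{j,i'}$ contributes $(-1)^{i+i'}\chi_{j-1}(u)$ via $p_{j-1}$, plus $1$ via $r_{j,i}$ if $i\ne i'$.
This is~\eqref{eq-chi}.

Finally, make $p_k$ initial and add a $\$$-edge from $p_k$ to a new state, which is the only final state and loops on all letters.
These weights are all~$1$.
Every word has finitely many final paths, so its value is defined.
\qed
\end{proof}

One can also make $\A_k$ ultimately stable, with $6k+3$ states, by storing the sign of the path in the state and applying it on the $\$$-edge.
So the bound on the number of final paths alone causes the exponential gap.

For the lower bound we begin with unweighted graphs whose edges carry letters.
Given sets $I,J$ of vertices, write $I\xrightarrow{u}J$ if some path labelled $u$ leads from $I$ to~$J$.
We say that $(I,J)$ \emph{separates level~$j$} if
\begin{itemize}
\item[(a)] no bad $j$-sequence $u$ satisfies $I\xrightarrow{u}J$, and
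\item[(b)] for every good $j$-sequence $u$ there are good $j$-sequences $x,y$ with $I\xrightarrow{xuy}J$.
\end{itemize}
The next lemma counts classes of mutually reachable vertices and shows that their number doubles from level to level.
Recurrent classes are amplified in a related way in a recent lower bound for two-way automata~\cite{OAI}.

\begin{lemma}\label{lem-cores}
If some pair separates level $j$ in a graph with $m$ vertices, then $m\ge2^j$.
\end{lemma}
\begin{proof}
A \emph{$j$-class} is an equivalence class of vertices under mutual reachability by good $j$-sequences.
A $j$-class $C$ is a \emph{$j$-core} if the $j$-sequences $u$ with $C\xrightarrow{u}C$ are exactly the good ones.

Let $(I,J)$ separate level~$j$.
Call a $j$-class \emph{useful} if it is reachable from~$I$, and can reach~$J$, by good $j$-sequences.
We claim that some useful class is a core.
By~(a), no bad sequence leads from a useful class to itself.
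Suppose that for every useful $C$ some good $u_C$ fails to lead from $C$ to~$C$, and let $u$ be the concatenation of all~$u_C$.
By~(b) there is a path from $I$ to $J$ labelled $xu^my$ with $x,y$ good.
It contains a cycle labelled by a positive power of~$u$, starting after some prefix $xu^i$.
The vertices of this cycle at the boundaries between the words $u_C$ all lie in one useful class~$C'$.
Then $C'\xrightarrow{u_{C'}}C'$, a contradiction.

Now let $C$ be any $j$-core with $j\ge1$, and let $i\in\{0,1\}$.
By~\eqref{eq-chi}, the $\op{j,i}$-successors of $C$ and the $\cl{j,i}$-predecessors of $C$ form a pair that separates level $j-1$.
The claim gives a $(j-1)$-core $C_i$ that is useful for this pair.
We show that $(C,i)\mapsto C_i$ is injective.
If $C_i=C'_{i'}$, there are good $(j-1)$-sequences $u,u'$ with
\[
C\xrightarrow{\op{j,i}u\cl{j,i'}}C'\qquad\text{and}\qquad C'\xrightarrow{\op{j,i'}u'\cl{j,i}}C.
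\]
If $i\ne i'$, both blocks are bad.
Joining the two paths by a good sequence between their endpoints in $C'$ then gives a bad sequence from $C$ to~$C$, which is impossible.
Hence $i=i'$, both blocks are good, and $C=C'$.

It follows that there are at least $2^j$ different $0$-cores, each of which is a single vertex.
\qed
\end{proof}

Paths in an IBA may cancel, so its graph does not obviously contain a separating pair.
To find one we use the following consequence of Flor's normal form.

\begin{proposition}[\cite{Flor}, see also {\cite[Chapter~3]{BP}}]\label{prop-flor}
A nonnegative idempotent $m\times m$ matrix of rank $r\ge1$ is the product of a nonnegative $m\times r$ matrix and a nonnegative $r\times m$ matrix.
\end{proposition}

\begin{lemma}\label{lem-singular}
Let $\B$ be an IBA with $m$ states, each lying on some final path, that is almost equivalent to~$\A_k$.
Let $\mu(a)$ be its matrix for the letter~$a$, with all edges between different SCCs deleted.
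Then $\mu$ is nonnegative, and for some $r\ge1$ there are nonnegative $E_1\in\R^{m\times r}$ and $E_2\in\R^{r\times m}$ such that:
\begin{enumerate}
\item $E_2\mu(u)E_1$ is the identity matrix for every good $k$-sequence~$u$;
\item every linear combination of matrices $E_2\mu(u)E_1$ for bad $k$-sequences $u$ is singular.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $M,\alpha$ for the matrices and the initial vector of~$\B$.
For almost every $w$ we have $L_\B(u\$w)=\chi_k(u)$ for all $u\in\Sigma_k^*$.
Fix such a~$w$, and let $\eta_q$ be the value of $\$w$ when $\B$ starts in $q$ with weight~$1$.
Then $\alpha M(u)\eta=\chi_k(u)$.

Extend $M$, $\mu$ and $\chi_k$ linearly to formal linear combinations $Z$ of $k$-sequences.
All three maps are multiplicative.
In a topological order of the SCCs, $M(Z)$ is block triangular with diagonal part $\mu(Z)$.
If $\mu(Z)=0$, then $M(Z)^m=0$ and so $\chi_k(Z)^m=\alpha M(Z)^m\eta=0$.
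Thus
\begin{equation}\label{eq-nilpotent}
\mu(Z)=0\quad\text{implies}\quad\chi_k(Z)=0.
\end{equation}

By ultimate stability, the entries of $\mu(u)$ count paths within SCCs.
An entry greater than~$1$ could be pumped to give unboundedly many final paths.
So the matrices $\mu(u)$ for good $k$-sequences $u$ form a finite monoid $T$ of zero-one matrices.
Take an idempotent $t$ in the minimal ideal of~$T$; then $tTt$ is a group with identity~$t$.
Let $E$ be the average of this group.
For $g\in T$ we have $EgE=E(tgt)E=E$, and in particular $E^2=E$.
Moreover, $E=\mu(X)$ for a convex combination $X$ of good sequences.
Since $\chi_k(X)=1$, we have $E\ne0$ by~\eqref{eq-nilpotent}.

Factor $E=E_1E_2$ by Proposition~\ref{prop-flor}.
As $E_1$ has a left inverse and $E_2$ a right inverse, $EgE=E$ gives $E_2gE_1=\mathrm{Id}$, which is item~1.
For item~2, suppose that $\Psi=E_2\mu(Y)E_1$ is invertible for a linear combination $Y$ of bad sequences.
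By the Cayley--Hamilton theorem there is a polynomial $p$ with $p(0)=0$ and $p(\Psi)=\mathrm{Id}$.
Put $Z=X-p(XYX)$.
Then $\mu(Z)=E-E_1p(\Psi)E_2=0$ and $\chi_k(Z)=1$, contradicting~\eqref{eq-nilpotent}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-succinct}]
Let $\B$ be an IBA almost equivalent to~$\A_k$.
Delete the states that lie on no final path and apply Lemma~\ref{lem-singular}.
For a $(k-1)$-sequence $u$ put
\[
\Phi(u)=E_2\,\mu\bigl(\op{k,0}u\cl{k,1}\bigr)\,E_1.
\]
Then $\Phi(u)=\mathrm{Id}$ for bad~$u$, and every sum of matrices $\Phi(u)$ for good $u$ is singular.
By nonnegativity there are sets of states $I_a,J_b$ such that $\Phi(u)_{a,b}>0$ if and only if $I_a\xrightarrow{u}J_b$ in the graph of~$\mu$.

For $a\ne b$, the pair $(I_a,J_b)$ satisfies~(a) at level $k-1$.
If one of these pairs also satisfies~(b), Lemma~\ref{lem-cores} gives $m\ge2^{k-1}$.
Otherwise, concatenate good sequences that witness the failure of~(b) for all these pairs.
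We obtain a good $u_0$ such that $\Phi(u_0y)$ is diagonal for every good~$y$.
There must be an index $a$ with $\Phi(u_0y)_{a,a}=0$ for all good~$y$, as otherwise a sum of these nonnegative diagonal matrices would be invertible.
Hence a $(k-1)$-sequence $y$ satisfies $I_a\xrightarrow{u_0y}J_a$ exactly when it is bad.
So a $(k-2)$-sequence $v$ is good exactly when
\[
I_a\xrightarrow{u_0\op{k-1,0}v\cl{k-1,1}}J_a .
\]
Therefore the states reached from $I_a$ by $u_0\op{k-1,0}$ and the $\cl{k-1,1}$-predecessors of $J_a$ form a pair that separates level $k-2$.
Lemma~\ref{lem-cores} gives $m\ge2^{k-2}$.

For the converse we count residuals, as in the regularity proof of~\cite{KW}.
Let $\A$ be an unrestricted IBA with $n$ states, without loss of generality all reachable.
Its residuals are the functions $L_u(w)=L_\A(uw)=\alpha M(u)g(w)$, where $g_q(w)$ is the value of $w$ from~$q$.
They span a space of dimension at most~$n$, whose members are determined by their values at $n$ suitable words.
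So there are at most $2^n$ residuals.
Take them as states, with initial state $L_\varepsilon$ and edges $L_u\xrightarrow{a}L_{ua}$, and make those of mean~$1$ final.
By L\'evy's theorem (recalled below), the mean of $L_{w_{<i}}$ tends to $L_\A(w)$ for almost all~$w$.
It takes finitely many values, so it is eventually equal to $L_\A(w)$.
\qed
\end{proof}

\section{Limits of Weighted Automata}\label{sec-limits}

\subsection{Definitions}

A \emph{Markov chain} $\MC=(S,P,\iota)$ has a finite set $S$ of states, a rational stochastic matrix~$P$ and a rational initial distribution~$\iota$.
We write $\Prob$ and $\E$ for the induced probability and expectation on $S^\omega$, and $\Prob_s$ and $\E_s$ if the chain starts with $w_0=s$.
A \emph{route from $s$ to~$t$} is a word $u\in S^*$ such that $\Prob_s(utS^\omega)>0$.
In particular, $\varepsilon$ is a route from $s$ to~$s$, and routes can be concatenated.
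Let $\FF_n$ be the $\sigma$-algebra generated by $w_0,\ldots,w_n$.
L\'evy's theorem says that for integrable~$f$, the conditional expectations $\E[f\mid\FF_n]$ converge to $f$ almost surely and in $L^1$~\cite[Chapter~14]{Williams}.

A \emph{limit automaton} $(Q,S,M,\alpha,\eta)$ is like a WBA over~$S$, except that $F$ is replaced by column vectors $\eta_s\in\Q^Q$ for $s\in S$.
It \emph{has limit $f:S^\omega\to\R$ on~$\MC$} if
\[
\alpha M(w_{<n})\eta_{w_n}\ \longrightarrow\ f(w)\qquad\text{in probability.}
\]
Direct sums and Kronecker products of limit automata yield sums and products of their limits.

\subsection{Parallel Linear Algebra}

Rational numbers are written as quotients of binary integers, not necessarily in lowest terms.
A function is in GapL if it is the difference of the numbers of accepting runs of two nondeterministic machines that use logarithmic space and polynomial time.
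The class PL consists of the sets $\{x\mid g(x)>0\}$ with $g$ in GapL.
Equivalently, these are the languages that a probabilistic machine with the same resources accepts with probability greater than~$1/2$.
We use the following facts.

\begin{proposition}[\cite{AAM,AO,Ogihara}]\label{prop-gapl}
\begin{enumerate}
\item GapL contains the logspace computable integer functions and is closed under subtraction and under sums and products of polynomially many terms.
For matrices of polynomial size whose entries are given by a GapL function, the entries of iterated products and the coefficients of characteristic polynomials are in GapL.
\item GapL functions are computable in $\NC^2$, and $\mathrm{NL}\subseteq\mathrm{PL}$.
\item Uniform circuits of polynomial size and constant depth with oracle gates for PL decide only languages in PL.
\end{enumerate}
\end{proposition}

Call a computation \emph{shallow} if it has a constant number of stages, each of which applies polynomially many operations, specified in logarithmic space, to the input and to the results of earlier stages.
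The operations are sums and products of polynomially many rational matrices of polynomial size, division of rationals, characteristic polynomials, sign tests, reachability tests in graphs determined by earlier tests, and case distinctions on earlier tests.

\begin{lemma}\label{lem-shallow}
The results of a shallow computation can be computed in $\NC^2$, and their signs can be decided in PL.
There is a shallow computation that decides whether a rational linear system is solvable and, if so, finds a solution.
\end{lemma}
\begin{proof}
Regard the outcomes of earlier tests as additional input bits.
Then every number is a quotient of two GapL functions.
This follows by induction on the stages from Proposition~\ref{prop-gapl}.1, using the product of all denominators as a common denominator.
The sign of a quotient is the sign of the product of its numerator and denominator.
So all tests are evaluated by a constant number of rounds of PL queries, and the first statement follows from items 2 and~3.

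Given a system $Gx=b$, put $H=GG^\top$ and write its characteristic polynomial as $\lambda^jq(\lambda)$ with $q(0)\ne0$.
Define the polynomial $p$ by $\lambda p(\lambda)=1-q(\lambda)/q(0)$.
Since $H$ is symmetric, $q(H)$ vanishes on the column space of~$H$, which equals that of~$G$.
So if the system is solvable, $x=G^\top p(H)b$ is a solution.
We compute this vector and test it.
\qed
\end{proof}

\subsection{Computing the Expected Limit}

\begin{theorem}\label{thm-limit}
Suppose that a limit automaton has an integrable limit $f$ on a Markov chain~$\MC$.
Then $\E f$ is rational and can be obtained from the automaton and $\MC$ by a shallow computation.
\end{theorem}

Fix an automaton with limit $f$ on~$\MC$.
We will not use integrability before Lemma~\ref{lem-system}.
Add an isolated state with initial weight~$0$, a loop of weight~$1$ for every letter, and entry~$1$ in every~$\eta_s$.
Its unit row vector $e$ satisfies $eM(u)=e$ and $e\eta_s=1$.
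For $s,t\in S$ define real vector spaces of matrices, row vectors and column vectors:
\begin{align*}
U_{s,t}&=\operatorname{span}\{M(u)\mid u\text{ is a route from $s$ to $t$}\},\\
V_t&=\R e+\textstyle\sum_{s:\,\iota_s>0}\alpha U_{s,t},\\
Y_t&=\operatorname{span}\{M(u)\eta_{t'}-\eta_t\mid t'\in S,\ u\text{ is a route from $t$ to $t'$}\}.
\end{align*}
Note that $V_sU_{s,t}\subseteq V_t$.

For every $v\in V_s$, the sequence $r^v_n(w)=vM(w_{<n})\eta_{w_n}$ has a limit $f_{s,v}$ in $\Prob_s$-probability.
Indeed, $f_{s,e}=1$.
If $v=\alpha M(u)$ for a route $u$ from the support of $\iota$ to~$s$, then conditioning on the prefix $us$ gives $f_{s,v}(w)=f(uw)$.
The general case follows by linearity.
This also shows that all $f_{s,v}$ are integrable if $f$ is.
In the same way, for each route $u$ from $s$ to~$t$,
\begin{equation}\label{eq-residual}
f_{t,vM(u)}(w)=f_{s,v}(uw)\qquad\text{for $\Prob_t$-almost all $w$.}
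\end{equation}
Let $K_s$ be the space of those $v\in V_s$ for which $f_{s,v}=0$ holds $\Prob_s$-almost surely.
By~\eqref{eq-residual} we have $K_sU_{s,t}\subseteq K_t$.

The main step is to describe $K_s$ by linear equations.
Call $X\in U_{s,t}$ \emph{settled} if $vXy=0$ for all $v\in V_s$ and $y\in Y_t$.
Informally, once $X$ has been applied, reading further letters no longer changes the value.
The settled matrices form a subspace of $U_{s,t}$.
Put
\[
W_s=\Bigl\{\,\sum_{t\in S}X_t\eta_t\ \Bigm|\ X_t\in U_{s,t}\text{ is settled for every }t\,\Bigr\}.
\]

\begin{lemma}\label{lem-kernel}
A vector $v\in V_s$ lies in $K_s$ if and only if $vz=0$ for all $z\in W_s$.
\end{lemma}
\begin{proof}
Let $v\in K_s$, and let $X\in U_{s,t}$ be settled.
Then $vXM(u)\eta_{t'}=vX\eta_t$ for every route $u$ from $t$ to any~$t'$.
So $f_{t,vX}$ is the constant $vX\eta_t$.
Since $vX\in K_t$, this constant is~$0$.

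For the converse we first show that for all $v\in V_s$, $t\in S$ and $y\in Y_t$,
\begin{equation}\label{eq-settle}
\mathbf 1_{\{w_n=t\}}\cdot vM(w_{<n})y\ \longrightarrow\ 0\qquad\text{in $\Prob_s$-probability.}
\end{equation}
By linearity we may take $y=M(u)\eta_{t'}-\eta_t$ for a route $u$ from $t$ to~$t'$.
If $w_{\ge n}$ begins with $ut'$, then $vM(w_{<n})y=r^v_{n+|u|}-r^v_n$.
So for $\delta>0$ the Markov property gives
\[
\Prob_s\bigl(w_n=t,\ |vM(w_{<n})y|>\delta\bigr)\cdot\Prob_t(ut'S^\omega)\ \le\ \Prob_s\bigl(|r^v_{n+|u|}-r^v_n|>\delta\bigr).
\]
The right-hand side tends to~$0$, which proves~\eqref{eq-settle}.

Let $v$ range over a basis of $V_s$, and $y$ over a basis of each~$Y_t$.
Along a suitable subsequence $n_1<n_2<\cdots$, the finitely many limits~\eqref{eq-settle} and $r^v_n\to f_{s,v}$ hold almost surely.
Fix a word $w$ for which they hold and whose prefixes have positive probability.
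Choose $t$ with $w_{n_i}=t$ for infinitely many~$i$, and consider the linear map
\[
\Theta(X)=\bigl((vX\eta_t)_v,\ (vXy)_{v,y}\bigr)\qquad(X\in U_{s,t}),
\]
where $y$ ranges over the basis of~$Y_t$.
Along these~$i$, the points $\Theta(M(w_{<n_i}))$ tend to $\bigl((f_{s,v}(w))_v,0\bigr)$.
The image of $\Theta$ is a subspace of a finite-dimensional space, so it is closed and contains this point.
Hence some settled $X\in U_{s,t}$ satisfies $vX\eta_t=f_{s,v}(w)$ for all basis vectors~$v$.

By linearity, for each $v\in V_s$ and almost every $w$ there is thus $z\in W_s$ with $f_{s,v}(w)=vz$.
If $v$ annihilates $W_s$, it follows that $v\in K_s$.
\qed
\end{proof}

The usual equations for expected values may have spurious solutions.
The next lemma shows that restricting them to the spaces $W_s$ removes these.

\begin{lemma}\label{lem-system}
Let $f$ be integrable.
There are column vectors $(z_s)_{s\in S}$ such that for all $s\in S$,
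\begin{equation}\label{eq-system}
z_s\in W_s,\qquad ez_s=1,\qquad vz_s=\sum_{t\in S}P_{s,t}\,vM(s)z_t\quad\text{for all }v\in V_s.
\end{equation}
Every solution of~\eqref{eq-system} satisfies $\E f=\sum_s\iota_s\,\alpha z_s$.
\end{lemma}
\begin{proof}
The linear form $v\mapsto\E_sf_{s,v}$ on $V_s$ vanishes on~$K_s$.
By Lemma~\ref{lem-kernel}, $K_s$ is the common kernel of the forms $v\mapsto vz$ with $z\in W_s$.
Hence there is $z_s\in W_s$ with $vz_s=\E_sf_{s,v}$ for all $v\in V_s$.
These vectors satisfy $ez_s=1$, and the last equation of~\eqref{eq-system} follows from~\eqref{eq-residual} and the Markov property.

Now let $(z_s)_s$ be any solution, and put $d_s(v)=vz_s-\E_sf_{s,v}$ for $v\in V_s$.
By Lemma~\ref{lem-kernel} and $ez_s=1$, the form $d_s$ vanishes on $K_s+\R e$.
This space is the kernel of the seminorm
\[
\|v\|_s=\E_s\bigl|f_{s,v}-\E_sf_{s,v}\bigr|.
\]
As all dimensions are finite, there is a constant $\gamma$ with $|d_s(v)|\le\gamma\|v\|_s$ for all $s$ and all $v\in V_s$.
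We also have $d_s(v)=\sum_{t:\,P_{s,t}>0}P_{s,t}\,d_t(vM(s))$.
Iterating this $n$ times and using~\eqref{eq-residual}, we obtain
\begin{align*}
|d_s(v)|&=\bigl|\E_s\,d_{w_n}(vM(w_{<n}))\bigr|\ \le\ \gamma\,\E_s\|vM(w_{<n})\|_{w_n}\\
&=\gamma\,\E_s\bigl|f_{s,v}-\E_s[f_{s,v}\mid\FF_n]\bigr|.
\end{align*}
By L\'evy's theorem the last term tends to~$0$, so $d_s=0$.
If $\iota_s>0$, then $\alpha\in V_s$, and therefore $\alpha z_s=\E_sf$.
\qed
\end{proof}

\begin{example}
Take the matrices of Example~\ref{ex-doubling} with $\eta_a=\eta_b=(0\ 0\ 1)^\top$, and the uniform Markov chain.
After adding the isolated state we have $V_s=\R^4$, and $Y_t$ is spanned by $(1\ 1\ 0\ 0)^\top$.
This vector is fixed by $M(a)$ and annihilated by $M(b)$, and $M(u)=M(b)$ whenever $u$ contains~$b$.
So a settled matrix has the form $cM(b)+\sum_nc_nM(a^n)$ with $\sum_nc_n=0$.
It follows that $W_s$ is spanned by $(1\ 1\ 1\ 1)^\top$, and~\eqref{eq-system} gives the correct expectation~$1$.
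\end{example}

To write down~\eqref{eq-system} we need spanning sets.
We use Gram matrices, a known device for parallel algorithms on weighted automata; see, e.g., \cite{KMW}.

\begin{lemma}\label{lem-spanning}
Rational spanning sets of polynomial size for all $U_{s,t}$, $V_t$ and $Y_t$ can be obtained by a shallow computation.
\end{lemma}
\begin{proof}
Let $U^n_{s,t}$ be the span of the matrices $M(u)$ for routes $u$ from $s$ to $t$ of length at most~$n$.
Then $U^{n+1}_{s,t}=U^0_{s,t}+\sum_{t':\,P_{t',t}>0}U^n_{s,t'}M(t')$.
For fixed~$s$, the tuple $(U^n_{s,t})_t$ therefore grows strictly until it becomes constant.
So routes of length at most $\ell=|S||Q|^2$ suffice.

View $M(u)$ as a column vector $m_u$, and let $\Gamma_{s,t}=\sum_um_um_u^\top$, summed over these routes from $s$ to~$t$.
The kernel of this symmetric matrix is the orthogonal complement of the~$m_u$, so its columns span $U_{s,t}$.
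Its entries are those of $\sum_uM(u)\otimes M(u)$, rearranged.
This sum is block $(s,t)$ of $\sum_{n=0}^{\ell}T^n$, where block $(s,t)$ of $T$ is $M(s)\otimes M(s)$ if $P_{s,t}>0$, and zero otherwise.

Spanning sets of the $V_t$ are now immediate.
The space $Y_t$ is spanned by the vectors $X\eta_{t'}-(eXe^\top)\eta_t$, where $t'\in S$ and $X$ ranges over a spanning set of $U_{t,t'}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-limit}]
Write each $X_{s,t}$ as a combination, with unknown coefficients, of the spanning set of $U_{s,t}$, and put $z_s=\sum_tX_{s,t}\eta_t$.
Impose $vX_{s,t}y=0$ and the two equations in~\eqref{eq-system} for all $v$ and $y$ in the spanning sets of $V_s$ and~$Y_t$.
This is a rational linear system of polynomial size.
By Lemma~\ref{lem-system} it is solvable, and every solution yields~$\E f$.
Lemma~\ref{lem-shallow} provides a rational solution.
\qed
\end{proof}

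\section{Model Checking Weighted B\"uchi Automata}\label{sec-mc}

Let $\MC=(S,P,\iota)$ be a Markov chain and $\A=(Q,S,M,\alpha,F)$ a WBA.
We say that $\A$ is \emph{defined on~$\MC$} if $L_\A(w)$ is defined for almost all~$w$.
In that case $L_\A$ is a random variable, as~\eqref{eq-partial} below shows.
If moreover $\E|L_\A|<\infty$, we say that $\A$ is \emph{integrable on~$\MC$}.
This concerns the value after cancellation; the sum of the absolute path weights may have infinite expectation.
We can now state our main result.

\begin{theorem}\label{thm-main}
Given a Markov chain $\MC$ and a WBA $\A$ that is promised to be integrable on~$\MC$, the number $\E L_\A$ is rational and can be computed in $\NC^2$.
Under the same promise, deciding whether $\E L_\A$ exceeds a given rational threshold is in PL.
This problem is PL-hard already for deterministic B\"uchi automata with two states.
\end{theorem}

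The proof constructs vectors $\eta_s$ for which $(Q,S,M,\alpha,\eta)$ has limit $L_\A$.
In the following lemmas we assume only that $\A$ is defined on~$\MC$.

The \emph{product graph} has an edge of weight $M(s)_{q,q'}$ from $\langle q,s\rangle$ to $\langle q',t\rangle$ whenever this weight is nonzero and $P_{s,t}>0$.
We keep only the vertices reachable from some $\langle q,s\rangle$ with $\alpha_q\iota_s\ne0$.
A vertex $\langle q,s\rangle$ is \emph{final} if $q\in F$, and a path is \emph{over} its projection to~$S$.
A \emph{component} is an SCC of the subgraph formed by the edges of weight~$1$.
Paths in a component use only such edges.
A \emph{diamond} is a pair of different finite paths over the same word with the same endpoints.

Let $c=\langle q,s\rangle$ lie in the component~$C$, and let $w\in sS^\omega$.
Write $h_c(w)$ for the number of infinite paths in $C$ from $c$ over $w$ that visit final vertices infinitely often.
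For discarded vertices put $h_c=0$.
For each integer $j$ the set $\{w\mid h_c(w)=j\}$ is definable in monadic second-order logic, and hence $\omega$-regular.
Moreover, $h_c$ is finite $\Prob_s$-almost surely.
Otherwise, by prefixing a fixed path to~$c$, we would find with positive probability infinitely many final paths of the same nonzero weight.

Every final path of nonzero weight eventually stays in one component.
The final paths that do so from time $n$ onwards have total weight
\begin{equation}\label{eq-partial}
R_n(w)=\sum_{q\in Q}\bigl(\alpha M(w_{<n})\bigr)_q\,h_{\langle q,w_n\rangle}(w_{\ge n}),
\qquad\text{and}\qquad R_n\to L_\A
\end{equation}
almost surely, by absolute convergence.

For a component $C$, let $B_C$ be the matrix with entry $P_{s,t}$ for each edge of $C$ from $\langle q,s\rangle$ to $\langle q',t\rangle$, and $0$ elsewhere.
Call $C$ \emph{productive} if it has no diamond, contains a final vertex, and $B_C$ has eigenvalue~$1$.
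Productive components play the role of the accepting recurrent SCCs in~\cite{BKKMW,KW}.
To show that the others do not matter, we use a standard property of Markov chains.

\begin{proposition}[see {\cite[Lemma~16]{BKKMW}}]\label{prop-cylinder}
If $L\subseteq S^\omega$ is $\omega$-regular and $\Prob_s(L)>0$, then there is a route $u$ from $s$ to some $t$ such that $uw\in L$ for $\Prob_t$-almost all~$w$.
\end{proposition}

\begin{lemma}\label{lem-unproductive}
If $c=\langle q,s\rangle$ lies in a component $C$ that is not productive, then $h_c=0$ holds $\Prob_s$-almost surely.
\end{lemma}
\begin{proof}
This is clear if $C$ has no final vertex.

Suppose that $C$ has a diamond and that $\Prob_s(h_c=j)>0$ for some integer $j\ge1$.
By Proposition~\ref{prop-cylinder} there is a route $u$ from $s$ to some $t$ with $h_c(uw)=j$ for $\Prob_t$-almost all~$w$.
In particular, some path in $C$ from $c$ is over~$ut$.
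Extend it within $C$ so that it passes the diamond $j$ times and returns to~$c$.
This gives a route $u'$ from $t$ to $s$ with at least $2^j$ paths from $c$ to $c$ over $uu's$.
Then $h_c(uu'w)\ge2^jh_c(w)>j$ on a set of positive $\Prob_s$-probability, contrary to the choice of~$u$.
Since $h_c$ is almost surely finite, it is almost surely~$0$.

It remains to treat the case that $C$ has no diamond and $1$ is not an eigenvalue of~$B_C$.
Paths from the same vertex over the same word cannot meet again after they diverge, so $h_d\le|Q|$ for all $d\in C$.
By the Markov property, the vector of the expectations $\E_th_{\langle q',t\rangle}$ for $\langle q',t\rangle\in C$ is fixed by~$B_C$.
Hence it is zero.
\qed
\end{proof}

Let $C$ be productive.
As it has no diamond, the entries of the powers of $B_C$ are probabilities, so $B_C$ has spectral radius~$1$.
Since $B_C$ is nonnegative and irreducible, the Perron--Frobenius theorem~\cite[Chapter~2]{BP} shows that the solutions of $B_Cy=y$ are the multiples of one strictly positive vector.
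Fix a positive solution~$y$.
For $c\in C$ and $\pi\in S^+$, let $c\triangleright\pi$ be the set of endpoints of the paths in $C$ from $c$ over~$\pi$.
Put
\[
Z^c_n(w)=\sum_{d\in c\triangleright w_0\cdots w_n}y_d
\qquad\text{and}\qquad
\kappa=\max_{c\in C,\ \pi\in S^+}\ \sum_{d\in c\triangleright\pi}y_d\ >\ 0 .
\]
The maximality argument in the next proof goes back to C\'esari~\cite{Cesari}; see also the treatment of cuts in~\cite{BKKMW} and of maximal rows in~\cite{KR}.

\begin{lemma}\label{lem-productive}
Let $c=\langle q,s\rangle$ lie in a productive component~$C$.
Then $\Prob_s$-almost surely $h_c\in\{0,1\}$ and $Z^c_n\to\kappa h_c$.
Consequently,
\[
\E_sh_c=y_c/\kappa\qquad\text{and}\qquad\E_s\bigl[(\lim\nolimits_nZ^c_n)^2\bigr]=\kappa\,y_c.
\]
\end{lemma}
\begin{proof}
As $C$ has no diamond, $Z^c_n$ is the sum of $y$ over the endpoints of all paths in $C$ from $c$ over $w_0\cdots w_n$, counted with multiplicity.
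So $B_Cy=y$ makes $(Z^c_n)_n$ a martingale.
It is bounded, so it converges almost surely to a limit of expectation~$y_c$.

Choose $c^*,\pi^*$ that attain~$\kappa$.
For each $d\in C$ fix a path $\theta_d$ in $C$ from $d$ to $c^*$ through a final vertex.
If $c\triangleright w_0\cdots w_n$ is nonempty, let $d$ be its first element in some fixed order.
We say that a \emph{reset} occurs at time $n$ if from time $n$ the chain follows the projection of $\theta_d$ and then~$\pi^*$, where the last letter of the former is the first letter of the latter.

At the end of a reset, the set of vertices reached from $c$ contains $c^*\triangleright\pi^*$.
By the maximality of $\kappa$ and the positivity of~$y$, the two sets are equal.
Each of these vertices is reached by a path that follows the unique path from $c$ to $d$ over $w_0\cdots w_n$ and then~$\theta_d$.
There are no other paths, since $C$ has no diamond.
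Thus all infinite paths in $C$ from $c$ over $w$ agree up to time~$n$ and visit a final vertex at some time $\ge n$.

The length of a reset is bounded.
As long as $c\triangleright w_0\cdots w_n$ is nonempty, the conditional probability of a reset at time $n$ is bounded away from~$0$.
So almost surely this set becomes empty or there are infinitely many resets.
In the first case $h_c=0$ and $Z^c_n\to0$.
In the second case there is an infinite path by K\"onig's lemma.
By the previous paragraph it is unique and visits final vertices infinitely often, so $h_c=1$.
Also $Z^c_n=\kappa$ infinitely often, so the limit is~$\kappa$.
The two formulas follow from $\kappa\,\E_sh_c=y_c$ and $h_c^2=h_c$.
\qed
\end{proof}

The functions $R_n$ need not be uniformly integrable, so~\eqref{eq-partial} does not imply that their expectations converge to~$\E L_\A$.
Convergence in probability, however, survives when each $h_c$ is replaced by its mean.

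\begin{lemma}\label{lem-reduction}
Put $(\eta_s)_q=\E_sh_{\langle q,s\rangle}$.
The limit automaton $(Q,S,M,\alpha,\eta)$ has limit $L_\A$ on~$\MC$, and $\eta$ can be obtained by a shallow computation.
\end{lemma}
\begin{proof}
Let $r_n=\alpha M(w_{<n})\eta_{w_n}=\E[R_n\mid\FF_n]$.
By L\'evy's theorem, the $\FF_n$-measurable functions $g_n=\tan\E[\arctan L_\A\mid\FF_n]$ converge to $L_\A$ almost surely.
By Lemmas \ref{lem-unproductive} and~\ref{lem-productive}, the vector $(h_{\langle q,t\rangle})_q$ lies $\Prob_t$-almost surely in the finite set $\{0,1\}^Q$.
Let $p>0$ be the least nonzero probability of any of its values, over all $t\in S$.

Conditionally on $\FF_n$, the difference $R_n-g_n$ is a function of the vector $(h_{\langle q,w_n\rangle}(w_{\ge n}))_q$, and its mean is $r_n-g_n$.
So $|R_n-g_n|\ge|r_n-g_n|$ holds with conditional probability at least~$p$.
Hence for every $\delta>0$,
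\[
p\cdot\Prob(|r_n-g_n|>\delta)\ \le\ \Prob(|R_n-g_n|>\delta).
\]
The right-hand side tends to $0$ by~\eqref{eq-partial}, and so $r_n\to L_\A$ in probability.

We turn to the computation.
The components and their diamonds are found by reachability tests in the product graph and in the graph of pairs of its vertices.
Eigenvalue~$1$ is tested with the characteristic polynomial.
The entries of $\eta$ outside productive components are~$0$.

All productive components $C$ are treated in parallel.
Choose $c=\langle q,s\rangle\in C$ and solve $B_Cy=y$, $y_c=1$.
Consider the limit automaton with state set $C$ and the unit vector of $c$ as its initial vector.
Its matrix for the letter $t$ contains, with weight~$1$, the edges of $C$ that start in $Q\times\{t\}$.
Its final vector for $t$ equals $y$ on $C\cap(Q\times\{t\})$ and is zero elsewhere.
Its $n$th value is $Z^c_n$, so its Kronecker square has the bounded limit $(\lim_nZ^c_n)^2$ on the chain started in~$s$.
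By Lemma~\ref{lem-productive} the expectation of this limit is~$\kappa$, and Theorem~\ref{thm-limit} computes it.
The entries of $\eta$ on $C$ are then given by $y/\kappa$; in particular they are rational.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
Lemma~\ref{lem-reduction} followed by Theorem~\ref{thm-limit} is a shallow computation of $\E L_\A$.
Both upper bounds follow from Lemma~\ref{lem-shallow}.

For hardness, take a probabilistic machine that uses logarithmic space and polynomial time, and an input word.
Its configurations form a Markov chain once the halting configurations are made absorbing, and this chain can be written down in logarithmic space.
A deterministic B\"uchi automaton with two states checks that an accepting configuration occurs.
The threshold is~$1/2$.
\qed
\end{proof}

Bounded values are integrable, so we obtain the model checking theorem of~\cite{KW} without its two restrictions and with a tight complexity bound.

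\begin{corollary}\label{cor-iba}
The probability that a Markov chain produces a word accepted by an unrestricted IBA can be computed in $\NC^2$.
Deciding whether it exceeds a given rational threshold is PL-complete.
\end{corollary}

The corollary needs binary values only almost surely.
Provided that the values are defined, this can be checked within the same bounds.
We compare the function with its square, as is done for finite words in~\cite{KW}.

\begin{corollary}\label{cor-check}
Given a Markov chain $\MC$ and a WBA $\A$ that is promised to be defined on~$\MC$, one can decide in PL, and hence in $\NC^2$, whether $L_\A\in\{0,1\}$ almost surely.
\end{corollary}
\begin{proof}
Lemma~\ref{lem-reduction}, a Kronecker square and a direct sum give a limit automaton with limit $L_\A^2-L_\A$.
Let $\alpha'$ be its initial vector, and form the spaces $W_s$ for this automaton.
Lemma~\ref{lem-kernel}, which does not assume integrability, shows that the limit is almost surely $0$ if and only if there are no $s$ with $\iota_s>0$ and $z\in W_s$ with $\alpha'z=1$.
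By Lemma~\ref{lem-spanning} this amounts to the unsolvability of at most $|S|$ linear systems, and Lemma~\ref{lem-shallow} applies.
\qed
\end{proof}

\end{document}
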